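# Subsampling Monotone Statistics: From Records to a Universal Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that averaging over subsamples makes monotone statistics Gaussian, whatever the distribution of the data. Take any symmetric, nondecreasing function of $s$ real observations that is bounded once standardized. Its average over all subsamples of size $s$ from a sample of size $n$ is asymptotically normal, with consistent jackknife error bars, as soon as $n/s \gg \log s/\log\log s$. No smoothness or domain of attraction is required, and the condition on $s$ cannot be weakened. We also find the exact threshold under moment assumptions, and for multivariate data whose law is comparable to a product law. If no single observation has much influence, the exact threshold drops to $n/s\gg\log\log s$ in every dimension. The main tool is a sharp distribution-free lower bound on the variance of the Hájek projection.

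## 1. Introduction

Many statistics in everyday use are far from Gaussian, and many have no known limit law at all. A popular remedy is to evaluate such a statistic on subsamples and average the results (Breiman, 1996; Bühlmann and Yu, 2002). Given independent draws $X_1,\dots,X_n$ from a distribution $P$ and a symmetric function $T$ of $s$ arguments, this produces the $U$-statistic

$$U_n=\binom ns^{-1}\sum_{i_1<\dots<i_s}T(X_{i_1},\dots,X_{i_s}).\tag{1}$$

We let $s$ grow with $n$, as in Frees (1989), and write $k=n/s$.

Wager (2014) showed how effective this idea can be for extremes. His random block maxima (RBM) estimator of the tail index is (1) with $T$ equal to the gap between the two largest log-observations. This kernel has an exponential limit, and yet $U_n$ is asymptotically normal. The argument turns on the variance of the Hájek projection of $T$,

$$W=s\,\mathbb E[g(X_1)^2],\qquad\text{where } g(x)=\mathbb E[T\mid X_1=x]-\mathbb ET.\tag{2}$$

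For any kernel, the linear part of $U_n$ has variance $W/k$, and the rest has variance at most $\operatorname{Var}T/k^2$. It remains to check that $W$ is not too small. Wager does this by a calculation with regularly varying tails, and suggests that the approach should extend to other problems, including multivariate ones.

The general half of this argument has since been developed by Mentch and Hooker (2016), Song et al. (2019), DiCiccio and Romano (2022), Peng et al. (2022), and Ritzwoller and Syrgkanis (2024). These results take a lower bound on $W$ as an input, typically through the condition $kW/\operatorname{Var}T\to\infty$. The lower bound has been established one family at a time: for honest regression trees by Wager and Athey (2018), for the median of means by Minsker (2022), and for functions of a fixed number of top order statistics by Oorschot et al. (2023). This leaves two difficulties:

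- Bounding $W$ has required a detailed understanding of $T$ under $P$. This is usually what we lack when we turn to subsampling.
- The conditions are only sufficient. They do not tell us how large $s$ can be, or what goes wrong when it is too large.

In this paper, we resolve both difficulties for all statistics that are nondecreasing in the data. For real observations with an arbitrary distribution, and under a moment condition on the standardized kernel, we prove that

$$W\;\ge\;c\,\frac{\log\log s}{\log s}\,\operatorname{Var}T.\tag{3}$$

This reverses the classical inequality $W\le\operatorname{Var}T$ of Hoeffding (1948), up to a factor that cannot be improved. We then determine exactly when subsampling makes every such statistic Gaussian. For $d$-dimensional data, the answers are as follows:

- For bounded kernels, we need $k\gg(\log s)^d/\log\log s$.
- For kernels with $q>2$ moments, this threshold is raised to the power $q/(q-2)$.
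- For kernels that are insensitive to any one observation, we need only $k\gg\log\log s$.

Each condition is necessary and sufficient. The last one reaches well beyond the range where $kW/\operatorname{Var}T\to\infty$. When $d\ge2$, these results assume that $P$ is comparable to a product law. For positively dependent coordinates, we give a sufficient condition in terms of the expected number of records in a subsample.

Our methods owe much to the analysis of Boolean functions. The factor $\log\log s$ in (3) is a relative of the logarithm in the theorem of Kahn et al. (1988) and its continuous version (Keller et al., 2012). Our bounds on higher-order terms parallel those of Talagrand (1996), Benjamini et al. (1999), and Keller and Kindler (2013). The idea of following influences along a martingale, and controlling their growth by a level-one inequality, comes from Eldan and Gross (2022). These results do not apply directly here, since resampling a continuous variable is not hypercontractive (see Keevash et al., 2024, for this obstacle). We show that symmetry and monotonicity together confine the problem to the most extreme observations, and that these can be handled separately.

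## 2. Subsampled Monotone Statistics

Our observations lie in $\mathbb R^d$, which we order coordinatewise. A *monotone kernel* is a Borel function $T(x_1,\dots,x_s)$ that is symmetric in the $x_i$ and nondecreasing in each of them. It need only be defined for $x_i$ in a product of intervals that carries $P$. We write $\theta=\mathbb ET$.

Except in section 5, we assume that, for some $\beta\ge1$,

$$P\text{ has a density with values in }[1/\beta,\beta]\text{ with respect to a product probability measure.}\tag{4}$$

When $d=1$, every distribution satisfies (4), including discrete ones. When $d\ge2$, the margins are still arbitrary. Our only other assumption is that, for some $q\in(2,\infty]$ and $K\geq 1$,

$$0<\operatorname{Var}T<\infty\qquad\text{and}\qquad\|T-\theta\|_q\le K\sqrt{\operatorname{Var}T}.\tag{5}$$

In asymptotic statements $s=s(n)\to\infty$, and both $P$ and $T$ may change arbitrarily with $n$, while $d,\beta,q,K$ stay fixed. Our limit theorems are therefore uniform over distributions and kernels.

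For error bars we use the jackknife,

$$\widehat V_n=\frac{n-1}{n}\sum_{i=1}^n\big(U^{(-i)}-U_n\big)^2,$$

where $U^{(-i)}$ is (1) computed without $X_i$, with the same $s$ and $T$.

### 2.1 Examples

Order statistics are monotone kernels, and so are $L$-estimators with nonnegative weights and location $M$-estimators with a monotone score. The same is true of empirical value-at-risk, expected shortfall and expectiles at any level, however extreme. After a change of sign, the class includes the Simes test and the number of Benjamini–Hochberg discoveries among $s$ p-values. A multivariate example is the volume of the region dominated by $s$ points of $[0,\infty)^d$.

If $T$ is monotone, then so is $1\{T>x\}$. This indicator satisfies (5) with $q=\infty$ whenever its mean stays away from 0 and 1. Our results thus apply to the subsampling estimate of the distribution function of any monotone statistic (Politis and Romano, 1994).

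### 2.2 What can go wrong

None of our assumptions can simply be deleted. First, the RBM kernel is a difference of two monotone kernels, and differences can degenerate. If $X=e$ with probability $1/s$ and $X=1$ otherwise, the RBM kernel is the indicator that exactly one observation equals $e$. Its conditional mean is $(1-1/s)^{s-1}$ for both values of $X_1$, so $W=0$.

Second, some condition on $P$ is needed when $d\ge2$. On the line $x^{(1)}+x^{(2)}=1$ no two points are comparable, and every bounded symmetric kernel extends to a monotone one.

Third, (5) excludes kernels that only react to rare events. If $T$ indicates that some observation falls in an upper tail of probability $1/n$, then $kU_n$ has a Poisson limit whenever $k\to\infty$.

Finally, our limit theorems are centered at $\theta$. Relating $\theta$ to a parameter such as the tail index is a question about bias, and requires a model.

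## 3. Asymptotics of Subsampled Monotone Statistics

The ANOVA decomposition (Hoeffding, 1948; Efron and Stein, 1981) splits $T-\theta$ into uncorrelated components of orders $r=1,\dots,s$. Let $W_r$ be the variance of the component of order $r$, so that $W_1=W$ and $\sum_rW_r=\operatorname{Var}T$. Writing $(t)_r=t(t-1)\cdots(t-r+1)$, we have

$$V(t):=\operatorname{Var}\mathbb E[T\mid X_1,\dots,X_t]=\sum_r\frac{(t)_r}{(s)_r}W_r,\qquad \operatorname{Var}U_n=\sum_r\frac{(s)_r}{(n)_r}W_r\le\sum_rk^{-r}W_r.\tag{6}$$

We begin with the standard projection argument, in a form that also covers the jackknife. Proofs are collected in the Appendix.

**Lemma 3.1.** *Suppose that $k\to\infty$, that $g(X_1),\dots,g(X_n)$ satisfy Lindeberg's condition, and that*

$$\sum_{r\ge2}r\,k^{-r}W_r=o(W/k).\tag{7}$$

*Then*

$$\frac{U_n-\theta}{\sqrt{\operatorname{Var}U_n}}\Rightarrow\mathcal N(0,1),\qquad\operatorname{Var}U_n\sim\frac Wk,\qquad\frac{\widehat V_n}{\operatorname{Var}U_n}\to_p1.\tag{8}$$

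To use the lemma we need a lower bound on $W$. For $s\ge3$, put

$$\Lambda_s=\frac{(\log s)^d}{\log\log s}.$$

**Theorem 3.2.** *There is a constant $c=c(d,\beta,q,K)>0$ such that, under (4) and (5), every monotone kernel of order $s\ge3$ satisfies*

$$W\ge c\operatorname{Var}T/\Lambda_s.$$

*Conversely, if $P$ is uniform on $(0,1)^d$, then for all large $s$ there is a $\{0,1\}$-valued monotone kernel $T^\circ$ with $\operatorname{Var}T^\circ\ge1/5$ and $W\le C(d)/\Lambda_s$.*

To see why such a bound might hold, reveal the observations one at a time. After $t$ steps, the effect of the next observation is a random nondecreasing function $g_t$ with mean $g$. Symmetry makes $g_t$ small in $L^2$, and a nondecreasing function that is small in $L^2$ lies inside a fixed envelope. The functions $g_t$ therefore have little room to cancel on average. This gives the bound up to the factor $\log\log s$. We gain that factor by showing that a kernel with very small $W$ remains undecided until almost all of its arguments have been revealed.

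The extremal kernel $T^\circ$ scans about $(\log s)^d$ dyadic tail regions and reports whether any of them holds too many points. It is a version of higher criticism (Donoho and Jin, 2004), and plays the role of the tribes function of Ben-Or and Linial (1990).

We can now state our main result. When $q=\infty$, we read $q/(q-2)$ as 1.

**Theorem 3.3.** *Suppose that*

$$k\big/\Lambda_s^{\,q/(q-2)}\to\infty.\tag{9}$$

*Then (8) holds for every sequence of distributions and monotone kernels satisfying (4) and (5).*

*If (9) fails and $K\ge4$, there are monotone kernels satisfying (5), with $P$ uniform on $(0,1)^d$, for which $(U_n-\theta)/\sqrt{\operatorname{Var}U_n}$ does not converge in law to $\mathcal N(0,1)$.*

In particular, $U_n\pm1.96\,\widehat V_n^{1/2}$ is an asymptotically exact 95% interval for $\theta$ whenever $s\le n^{1-\varepsilon}$. Because the proof shows that $U_n$ is asymptotically linear, finitely many such statistics are jointly normal in the limit whenever their correlations converge.

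If we aggregate by a quantile instead of a mean, the moment condition disappears.

**Corollary 3.4.** *Assume (4), and let $T$ be any monotone kernel with a continuous distribution function $F$. For fixed $p\in(0,1)$, let $\hat\xi$ be the $p$-quantile of the $\binom ns$ subsample values of $T$. If $k/\Lambda_s\to\infty$, then*

$$\big(F(\hat\xi)-p\big)/\sigma_n\Rightarrow\mathcal N(0,1),$$

*where $\sigma_n^2$ is the variance of the $U$-statistic with kernel $1\{F(T)\le p\}$.*

### 3.1 A Comparison with Disjoint Blocks

When $s$ divides $n$, the classical block method averages $T$ over $k$ disjoint blocks and has variance $\operatorname{Var}T/k$. For the RBM kernel, using all subsamples asymptotically halves this variance (Wager, 2014). Since $\operatorname{Var}U_n\ge W/k$, Theorem 3.2 shows that the gain for a monotone kernel is at most of order $\Lambda_s$. The kernel $T^\circ$ attains this order.

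The same bound tells us how much computation is needed. Replacing (1) by an average over $B$ random subsamples adds at most $\operatorname{Var}T/B$ to the variance. Under (4) and (5), this is negligible for every monotone kernel once $B\gg k\Lambda_s$.

## 4. The Role of Extremes

The counterexample in Theorem 3.3 is driven by a handful of very large observations. We now show that this is the only way normality can fail, until $k$ is much smaller. Consider kernels for which

$$\|g\|_\infty\le(\log s)^{-A}\sqrt{\operatorname{Var}T}.\tag{10}$$

This condition only concerns the far tails. Let

$$D_+(x)=\mathbb P[X\ge x],\qquad D_-(x)=\mathbb P[X\le x].$$

Because $g$ is nondecreasing, $g(x)^2\min\{D_+(x),D_-(x)\}\le W/s\le\operatorname{Var}T/s$. Thus the bound in (10) can only fail at points where $D_+$ or $D_-$ is below $(\log s)^{2A}/s$.

**Theorem 4.1.** *Fix $A\ge4d+3(d+1)/(q-2)$, and suppose that*

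$$k/\log\log s\to\infty.\tag{11}$$

*Then (8) holds for every sequence of distributions and monotone kernels satisfying (4), (5) and (10).*

*If (11) fails and $K\ge4$, there are monotone kernels satisfying (5) and (10), with $P$ uniform on $(0,1)^d$, for which $(U_n-\theta)/\sqrt{\operatorname{Var}U_n}$ does not converge in law to $\mathcal N(0,1)$.*

The threshold now depends neither on the dimension nor on the number of moments. This result cannot be obtained from the usual condition $kW/\operatorname{Var}T\to\infty$. For example, $T^\circ$ satisfies (10), but the usual condition would require $k\gg\Lambda_s$. The proof instead shows that, after truncation, $W_r\le CW(4\log\log s)^{r-1}$ for all relevant $r$.

## 5. Dependent Coordinates

Condition (4) rules out tail dependence, which is central to multivariate extremes. A more suitable assumption there is *association*: $\operatorname{Cov}[f(X),h(X)]\ge0$ for all bounded nondecreasing $f$ and $h$. Product laws are associated (Esary et al., 1967). So are multivariate extreme value distributions (Marshall and Olkin, 1983) and Gaussian laws with nonnegative correlations (Pitt, 1982).

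Call $X_i$ an upper record if no $j<i$ has $X_j\ge X_i$, and define lower records in the same way. Let $R_s$ be the expected number of upper records plus the expected number of lower records among $X_1,\dots,X_s$.

**Theorem 5.1.** *Let $P$ be associated. Every monotone kernel satisfying (5) has*

$$W\ge c\operatorname{Var}T/R_s,$$

*where $c=c(d,q,K)>0$. Moreover, (8) holds whenever $k/R_s^{\,q/(q-2)}\to\infty$.*

For independent continuous coordinates, $R_s$ is of order $(\log s)^d$, so the bound is then within a factor $\log\log s$ of the truth. Unlike $W$, the quantity $R_s$ does not depend on the kernel, and it can be estimated by counting. For bounded kernels, the theorem gives a simple rule: the number of disjoint blocks should be much larger than the number of records in a block.

## 6. Conclusion

We have shown that the Gaussian behavior of subsampled maxima is shared by monotone statistics in general, and does not depend on regular variation. The lower bound on the Hájek projection, previously assumed or checked case by case, follows from symmetry, monotonicity and a moment bound. Extremes still determine how far the result extends: they are responsible for the entire gap between the thresholds (9) and (11).

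Several questions remain. Our constants are not optimized, and the $\log\log s$ factors should be read as asymptotic. We do not know the exact threshold for a general associated law. It would also be useful to have conditions under which a difference of monotone kernels cannot degenerate, since scale-invariant tail estimators often take this form.

## 7. Appendix: Proofs

We write $\ell=\log s$, $Pf=\int f\,dP$, $\|f\|^2=Pf^2$ and $\operatorname{osc}f=\sup f-\inf f$. The standard normal density and tail are $\varphi$ and $\bar\Phi$. Unless stated otherwise, the constants $c$ and $C$ depend only on $d,\beta,q,K$.

Under (4), we may assume that $P$ lives on $(0,1)^d$ and has a density in $[1/\beta,\beta]$ with respect to Lebesgue measure $\lambda$. Indeed, let $f$ be the density in (4), and let $Q$ apply the quantile functions of the product measure coordinatewise. Then $X$ has the law of $Q(Y)$, where $Y$ has density $f\circ Q$, and composing with $Q$ preserves monotonicity.

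### 7.1 Preparatory Lemmas

**Lemma 7.1.** *Let $T$ be a monotone kernel with mean 0 and variance 1 that satisfies (5). For $M\ge K$, let $T^M=\max\{-M,\min\{T,M\}\}$. Then $\mathbb E(T-T^M)^2\le K^qM^{2-q}$ if $q<\infty$, and $T^M=T$ almost surely if $q=\infty$. Moreover, $W(T^M)\le W(T)$ if $P$ is associated, and $W(T^M)\le\beta^2W(T)$ under (4).*

*Proof.* The first claim follows from $(T-T^M)^2\le T^21\{|T|>M\}$. Both $T^M$ and $T-T^M$ are monotone, so $g$ is the sum of their two nondecreasing projections. Under an associated law these have nonnegative covariance, and so each has variance at most that of $g$. Under (4), we apply this to $\lambda$ and use $\beta^{-1}\operatorname{Var}_\lambda\le\operatorname{Var}_P\le\beta\operatorname{Var}_\lambda$. ∎

We can choose $M=M(q,K)$ so that $\operatorname{Var}T^M\ge1/4$. It therefore suffices to prove the lower bounds in Theorems 3.2 and 5.1 for kernels with values in $[0,1]$ and variance at least some $v_0(q,K)>0$. *For the rest of this subsection, $T$ is a monotone kernel with values in $[0,1]$.*

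Let $T_t(x_1,\dots,x_t)=\mathbb E\,T(x_1,\dots,x_t,X_{t+1},\dots,X_s)$. For $0\le t<s$, define

$$g_t(y)=T_{t+1}(X_1,\dots,X_t,y)-T_t(X_1,\dots,X_t).$$

By symmetry, $g_t(y)=\mathbb E[T(X_1,\dots,X_{s-1},y)-T\mid X_1,\dots,X_t]$. Thus $g_t(y)$ is a martingale in $t$ that starts from $g(y)$. We also define the envelopes

$$b_N^\pm(y)=\min\big\{1,(ND_\pm(y))^{-1/2}\big\},\qquad b_N=\max\{b_N^+,b_N^-\}.$$

**Lemma 7.2.** *For all values of $X_1,\dots,X_t$, the function $g_t$ is nondecreasing, and*

$$Pg_t=0,\qquad\operatorname{osc}g_t\le1,\qquad\|g_t\|^2\le\frac1{s-t},\qquad-b^-_{s-t}\le g_t\le b^+_{s-t}.$$

*Moreover, $V(t+1)-V(t)=\mathbb E\|g_t\|^2$. For $t<s-1$, we have $g_{t+1}(x)-g_t(x)=h_t(x,X_{t+1})$, where the function $h_t$ is determined by $X_1,\dots,X_t$ and satisfies $h_t(x,y)=h_t(y,x)$.*

*Proof.* Monotonicity and the first two relations are immediate. Given $X_1,\dots,X_t$, the kernel is a symmetric function of $s-t$ variables with variance at most 1 and projection $g_t$. Hence $(s-t)\|g_t\|^2\le1$. If $g_t(y)>0$, monotonicity gives $g_t(y)^2D_+(y)\le\|g_t\|^2$, which yields the upper envelope. The lower one is similar.

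The increments of the martingale $T_t$ are $g_t(X_{t+1})$, which gives the formula for $V$. Finally, suppressing $X_1,\dots,X_t$ from the notation, $h_t(x,y)=T_{t+2}(x,y)-T_{t+1}(x)-T_{t+1}(y)+T_t$. ∎

For the remaining lemmas about $T$, we assume (4) and $s\geq 3$. For $u\le1$, the set $\{x:\prod_jx^{(j)}\le u\}$ has volume $u\sum_{j<d}\log^j(1/u)/j!$. It follows that $P\{D_\pm\le u\}\le Cu\,\ell^{d-1}$ for all $u\ge1/s$. Given $\delta\in(0,1/e]$, we call $\mathcal E=\{b_s>\delta\}$ the *extreme region*. Summing over dyadic values of $D_\pm$, we find that for $1\le N\le s$,

$$\|b_N\|^2\le\frac{C\ell^d}{N},\qquad\int_{\mathcal E}b_s^2\,dP\le\frac{C\ell^{d-1}\log(1/\delta)}{s},\qquad P(\mathcal E)\le\frac{C\ell^{d-1}}{\delta^2s}.\tag{12}$$

We measure nondecreasing functions through their averages over orthants. Let $\nu$ be Lebesgue measure on two copies of the cube, $(0,1)^d\times\{+,-\}$, and set

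$$Hf(x,+)=\frac{\int_{y\ge x}f\,d\lambda}{\lambda\{y\ge x\}}-\lambda f,\qquad Hf(x,-)=\lambda f-\frac{\int_{y\le x}f\,d\lambda}{\lambda\{y\le x\}}.$$

The operator $H$ is linear and vanishes on constants. We apply Hardy's inequality in each coordinate, and separately Cauchy–Schwarz, to $f-\lambda f$. This gives, for every bounded $f$,

$$\int(Hf)^2d\nu\le C\|f\|^2,\qquad|Hf(x,\pm)|\le\min\big\{\operatorname{osc}f,\;C\|f\|D_\pm(x)^{-1/2}\big\}.\tag{13}$$

If $f$ is nondecreasing, its average over $\{y\ge x\}$ is at least $f(x)$ and at least $\lambda f$. The reverse holds for $\{y\le x\}$. Thus $Hf\ge0$ and $|f-\lambda f|\le Hf(\cdot,+)+Hf(\cdot,-)$. If also $Pf=0$, then $|\lambda f|\le\beta\lambda|f-\lambda f|$, and so

$$|f(y)|\le Hf(y,+)+Hf(y,-)+\beta\int Hf\,d\nu,\qquad\|f\|^2\le C\int(Hf)^2d\nu.\tag{14}$$

**Lemma 7.3.** *There is a nonrandom function $G$ with $\|G\|\le C\sqrt{W/s}$ and $\sup G\le C\sup|g|$, such that $\mathbb E\,g_t(y)^2\le b_{s-t}(y)G(y)$ for all $t$ and $y$. Consequently, for $1\le N\le s$,*

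$$\operatorname{Var}T-V(s-N)\le C\sqrt{W\ell^dN/s}.\tag{15}$$

*Proof.* Let $G$ be the right side of the first inequality in (14) for $f=g$. The bounds on $G$ follow from (13). That right side is linear in $f$, and $\mathbb Eg_t=g$, so $\mathbb E|g_t(y)|\le G(y)$. We multiply by the bound $|g_t|\le b_{s-t}$ to get the first claim. By Lemma 7.2, the left side of (15) is at most $\|G\|\sum_{j\le N}\|b_j\|$, and we conclude by (12). ∎

The next lemma is a level-one inequality for the bounded part of a projection. The entropy argument is standard (see Impagliazzo et al., 2014).

**Lemma 7.4.** *Let $B$ be a symmetric function of $X_1,\dots,X_N$ with values in $[0,1]$ and mean $a$, and let $\Delta(y)=\mathbb E[B\mid X_1=y]-a$. For $\delta\in(0,1/e]$,*

$$N\int_{|\Delta|\le\delta}\Delta^2\,dP\le4(a+\delta)^2\log(1/\delta).$$

*Proof.* We may assume that $a>0$. Let $f=\Delta1\{|\Delta|\le\delta\}$, $\sigma^2=NPf^2$ and $S=\sum_{i\le N}(f(X_i)-Pf)$. Then $\mathbb E[BS]=\sigma^2$.

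Put $\mu=1/(2(a+\delta))$. Since $|\mu f|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, we have $\log\mathbb Ee^{\mu S}\le\mu^2\sigma^2$. The variational inequality for entropy gives

$$\mu\sigma^2\le\mathbb E[B\log(B/a)]+a\log\mathbb Ee^{\mu S}\le a\log(1/a)+\mu\sigma^2/2.$$

Hence $\sigma^2\le4(a+\delta)\,a\log(1/a)$. Finally, $a\log(1/a)\le\max\{a,\delta\}\log(1/\delta)$, because $u\log(1/u)$ increases on $(0,1/e]$. ∎

We now come to the key estimate. It says that revealing a small fraction of the data cannot greatly increase the influence of the next observation.

**Lemma 7.5.** *For $\delta\in(0,1/e]$ and $t\le s/4$,*

$$s\,\mathbb E\|g_t\|^2\le C\,\delta^{-16t/s}\big(W+\delta^2\ell^d+\Gamma\big),$$

*where*

$$\Gamma=\min\Big\{\sqrt{W\ell^{d-1}\log(1/\delta)},\;\;\delta^{-2}\ell^{d-1}\sup|g|\Big\}.$$

*Proof.* Let $\tau=\lfloor s/2\rfloor$. For $z=(x,\pm)$, write $a_u(z)=Hg_u(z)$ and $b(z)=b_s^\pm(x)$. Each $a_u(z)$ is a nonnegative martingale in $u$. Its increment is $\Delta_u(z,X_{u+1})$, where

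$$\Delta_u(z,y)=H[h_u(\cdot,y)](z).$$

Fix $u<t$, condition on $X_1,\dots,X_u$, and put $N=\tau-u\ge s/4$. We bound the increment separately outside and inside the extreme region.

First let $y\notin\mathcal E$. By Lemma 7.2, $|g_\tau(y)|\le2\delta$ for all values of the data. Now $g_\tau(y)$ is a symmetric function of the $N$ variables $X_{u+1},\dots,X_\tau$, and its projection is $h_u(y,\cdot)=h_u(\cdot,y)$. Therefore

$$|h_u(\cdot,y)|\le4\delta\qquad\text{and}\qquad\|h_u(\cdot,y)\|^2\le4\delta^2/N\le16\delta^2/s.$$

We apply the second bound in (13) to $g_\tau$ and to $h_u(\cdot,y)$. This gives a constant $C_1$ such that

$$0\le a_\tau(z)\le C_1b(z),\qquad|\Delta_u(z,y)|\le C_1\delta\,b(z)\quad\text{for all }y\notin\mathcal E.$$

Lemma 7.4 with $B=a_\tau(z)/(C_1b(z))$ now shows that

$$\int_{\mathcal E^c}\Delta_u(z,y)^2\,dP(y)\le\frac{16\log(1/\delta)}{s}\big(a_u(z)+C_1\delta\,b(z)\big)^2.\tag{16}$$

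For $y\in\mathcal E$, we use the first bound in (13) and the symmetry of $h_u$ to get

$$\mathbb E\int\Delta_u(z,y)^2\,d\nu(z)\le C\,\mathbb E\|h_u(y,\cdot)\|^2=C\big(\mathbb E\,g_{u+1}(y)^2-\mathbb E\,g_u(y)^2\big).\tag{17}$$

Let $e_u\ge0$ be the integral of the right side of (17) over $\mathcal E$ with respect to $P$. These terms telescope. By Lemma 7.3 and (12),

$$\sum_{u<t}e_u\le C\int_{\mathcal E}\mathbb E\,g_t^2\,dP\le C\int_{\mathcal E}b_sG\,dP\le C\,\Gamma/s.$$

Here the first bound in $\Gamma$ comes from Cauchy–Schwarz, and the second from $b_sG\le\sup G$.

Finally, let $\Psi_u=\mathbb E\int(a_u+C_1\delta b)^2d\nu$. By the martingale property, (16) and (17),

$$\Psi_{u+1}\le\Big(1+\frac{16\log(1/\delta)}s\Big)\Psi_u+e_u,\qquad\text{and so}\qquad\Psi_t\le\delta^{-16t/s}\Big(\Psi_0+\frac{C\Gamma}s\Big).$$

By (12) and (13), $\Psi_0\le C(W+\delta^2\ell^d)/s$. By (14), $\mathbb E\|g_t\|^2\le C\Psi_t$. ∎

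To pass from $V$ to the individual $W_r$, we will use (6) together with the bound

$$(t)_r/(s)_r\ge(t/2s)^r\qquad\text{for }r\le t/2.\tag{18}$$

**Lemma 7.6.** *Let $r_0=\log\ell/(8\log(200d))$. If $W\le C_0/\Lambda_s$ and $s$ is large enough in terms of $C_0,d,\beta$, then $\sum_{r\le r_0}W_r\le\ell^{-1/8}$.*

*Proof.* We take $\delta=\ell^{-d}$ in Lemma 7.5, so that $W+\delta^2\ell^d+\Gamma=O(\ell^{-1/2}\log\ell)$. For $t<t_1:=\lceil s/(100d)\rceil$, we have $\delta^{-16t/s}\le\ell^{0.16}$. Summing over these $t$ gives $V(t_1)\le\ell^{-1/4}$ for large $s$. By (6) and (18),

$$\sum_{r\le r_0}W_r\le(200d)^{r_0}\,V(t_1)\le\ell^{1/8}\ell^{-1/4}.\qquad∎$$

### 7.2 Proof of Main Results

*Proof of Lemma 3.1.* Write $T-\theta=L+R$, where $L=\sum_{i\le s}g(x_i)$. The $U$-statistic of $L$ is $(s/n)\sum_{i\le n}g(X_i)$. It has variance $W/k$ and is asymptotically normal by Lindeberg's theorem. By (6) and (7), the $U$-statistic of $R$ has variance $o(W/k)$. This proves the first two claims.

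The quantity $\widehat V_n^{1/2}$ is a seminorm in the kernel, so we can treat $L$ and $R$ separately. For $L$, the jackknife is $s^2/n$ times the sample variance of the $g(X_i)$. Lindeberg's condition implies that this sample variance, divided by $\|g\|^2$, tends to 1 in probability. For $R$, we use the fact that $U_n$ is the average of the $U^{(-i)}$. When $k\ge2$,

$$\mathbb E\widehat V_n(R)=(n-1)\big(\operatorname{Var}U_{n-1}(R)-\operatorname{Var}U_n(R)\big)=\sum_{r\ge2}\frac{r(n-1)}{n-r}\,\frac{(s)_r}{(n)_r}W_r\le2\sum_{r\ge2}rk^{-r}W_r.$$

This is $o(W/k)$ by (7). ∎

*Proof of Theorem 3.2.* By Lemma 7.1, we may assume that $T$ takes values in $[0,1]$ and has variance $v\ge v_0$. Taking $N=s$ in (15) gives $W\ge cv^2/\ell^d$, which settles any bounded range of $s$. So let $s$ be large, and suppose that $W\le1/\Lambda_s$, as otherwise we are done.

Put $N=\lceil s/r_0\rceil$. For $r>r_0$, we have $(s-N)_r/(s)_r\le(1-N/s)^r\le1/e$. By (6) and Lemma 7.6,

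$$V(s-N)\le\ell^{-1/8}+v/e\le v/2.$$

Now (15) gives $v/2\le C\sqrt{W\ell^d/r_0}$, and hence $W\ge cv^2/\Lambda_s$. The converse is proved in Lemma 7.7 below. ∎

*Proof of Theorem 3.3.* Assume (9), and standardize $T$ to have variance 1. By Theorem 3.2, $k^{1-2/q}W\to\infty$, and in particular $kW\to\infty$. The left side of (7) is at most $2/k^2$ when $k\ge2$, so (7) holds.

If $q=\infty$, then $|g|\le K$ while $n\|g\|^2=kW\to\infty$, and Lindeberg's condition holds. If $q<\infty$, consider the linear map $f\mapsto(\mathbb E[f\mid X_i]-\mathbb Ef)_{i\le s}$, with counting measure on the index $i$. It has norm at most 1 on $L^2$ and at most 2 on $L^\infty$. By Riesz–Thorin interpolation, $s\,P|g|^q\le(2K)^q$. Lyapunov's ratio therefore satisfies

$$\frac{n\,P|g|^q}{(n\|g\|^2)^{q/2}}\le\frac{k(2K)^q}{(kW)^{q/2}}=(2K)^q\big(k^{1-2/q}W\big)^{-q/2}\to0,$$

and Lemma 3.1 applies.

Now suppose that (9) fails. We pass to a subsequence along which $k\le C\Lambda_s^{q/(q-2)}$, and $k$ either is bounded or tends to infinity. Constants may now depend on this subsequence. We use the kernels $T^\circ$ and $T^{(w)}$ of Lemma 7.7.

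If $k$ is bounded, take $T=T^{(0)}$, which satisfies (5) with $K=4$ for large $s$. Then $U_n\in[0,1]$ and $\operatorname{Var}U_n\ge W/k\ge c$. The standardized statistic is bounded, so it has no normal limit.

If $k\to\infty$, let $O$ be an upper orthant of probability $1/n$, and put

$$T=T^\circ+T',\qquad T'=k^{1/q}\,1\{x_i\in O\text{ for some }i\},\qquad\eta=k^{1/q-1}.$$

We have $\|T'\|_q\le1$ and $\mathbb ET'\le\eta\to0$, so $\|T-\theta\|_q\le5/8+1+o(1)$. By association, $\operatorname{Var}T\ge\operatorname{Var}T^\circ\ge15/64-o(1)$. Thus (5) holds with $K=4$ for large $n$.

Write $U_n=U^\circ+U'$ accordingly. By (6) and the bound on $k$,

$$\operatorname{Var}U^\circ\le\frac C{k\Lambda_s}+\frac1{k^2}\le C\eta^2,\qquad\operatorname{Var}U'\le\frac{\operatorname{Var}T'}k\le\eta^2.$$

Hence $\operatorname{Var}U_n\le C\eta^2$.

Let $N$ be the number of $i\le n$ with $X_i\in O$; it converges in law to a Poisson variable with mean 1. We have $U'\ge k^{1/q}(1-(1-1/k)^N)$. So, for fixed $j$ and large $n$, the event $N\ge j$ forces $U'\ge j\eta/2$. By Chebyshev's inequality, the event $U^\circ-\mathbb EU^\circ\ge-C\eta$ has probability at least $1/2$. Both events are increasing in the data, so they are nonnegatively correlated. It follows that there is a $c>0$ such that, for all large $j$,

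$$\liminf_n\,\mathbb P\Big[U_n-\theta\ge cj\sqrt{\operatorname{Var}U_n}\Big]\ge\frac1{2e\,j!}.$$

For large $j$ the right side exceeds $\bar\Phi(cj)$, which rules out a standard normal limit. ∎

*Proof of Corollary 3.4.* Let $L(u)$ be the $U$-statistic with kernel $1\{F(T)\le u\}$, so that $\mathbb EL(u)=u$. Theorems 3.2 and 3.3 apply to $1\{F(T)>p\}$ with $q=\infty$. They give $(L(p)-p)/\sigma_n\Rightarrow\mathcal N(0,1)$ and $k\sigma_n\ge\sqrt{kW}\to\infty$. Also, $\sigma_n\le k^{-1/2}\to0$.

For fixed $x$, the difference $L(p+x\sigma_n)-L(p)$ has mean $x\sigma_n$ and variance at most $|x|\sigma_n/k=o(\sigma_n^2)$. Therefore

$$\mathbb P\big[F(\hat\xi)\le p+x\sigma_n\big]=\mathbb P\big[L(p+x\sigma_n)\ge p\big]\to1-\bar\Phi(x).\qquad∎$$

*Proof of Theorem 4.1.* Assume (11), and standardize $T$ to have mean 0 and variance 1. By Theorem 3.2, $W\ge c\ell^{-d}$. Since $|g|\le\ell^{-A}$ and $n\|g\|^2=kW\ge c\ell^{-d}$, Lindeberg's condition holds. It remains to check (7).

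Let $\alpha=(d+1)/(q-2)$ and $M=K\ell^\alpha$. By Lemma 7.1,

$$\mathbb E(T-T^M)^2\le K^2\ell^{-d-1}=o(W).$$

Each $W_r^{1/2}$ is a seminorm in the kernel. Hence $W(T^M)\sim W$, and it is enough to check (7) for $T^M$.

The rescaled kernel $\tilde T=(T^M+M)/(2M)$ takes values in $[0,1]$ and has $\tilde W\ge c\ell^{-d-2\alpha}$. The projections of $T^M$ and $T-T^M$ are nondecreasing and sum to $g$. Comparing their values at $x\wedge y$ and $x\vee y$ shows that each has oscillation at most $\operatorname{osc}g\le2\ell^{-A}$. Thus $\sup|\tilde g|\le\ell^{-A-\alpha}$.

We apply Lemma 7.5 to $\tilde T$ with $\delta=\ell^{-d-\alpha}$. Because $A\ge4d+3\alpha$,

$$\delta^2\ell^d+\Gamma\le\ell^{-d-2\alpha}+\ell^{3d+\alpha-1-A}\le C\tilde W.$$

For $t\le t_0:=\lfloor s/\log\ell\rfloor$, we have $\delta^{-16t/s}\le e^{16(d+\alpha)}$. Summing over $t<t_0$ gives $\tilde V(t_0)\le C\tilde Wt_0/s$. By (6) and (18), we conclude that

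$$W_r(T^M)\le CW(4\log\ell)^{r-1}\qquad\text{for }r\le t_0/2.$$

Since $\operatorname{Var}T^M\le1$, it follows that for $k\ge2$,

$$\sum_{r\ge2}rk^{-r}W_r(T^M)\le\frac{CW}k\sum_{r\ge2}r\Big(\frac{4\log\ell}k\Big)^{r-1}+\frac1k\max_{r>t_0/2}r\,2^{1-r}.$$

The first term is $o(W/k)$ by (11), and the second is $o(\ell^{-d}/k)$. This proves (7).

Now suppose that (11) fails, and pass to a subsequence along which $k\le C\log\ell$. If $k$ is bounded along a further subsequence, we use $T^{(0)}$ as before; it satisfies (10) by Lemma 7.7. Otherwise $k\to\infty$, and we take

$$T=T^\circ+T^{(w)},\qquad w^2=(\log\ell)/10.$$

For large $n$, this kernel satisfies (10) by Lemma 7.7. It also satisfies (5) with $K=4$, because $|T-\theta|\le13/8+o(1)$ and $\operatorname{Var}T\ge\operatorname{Var}T^\circ$.

Write $U_n=U^\circ+U^{(w)}$. Once $k\ge200d$, (6) and Lemma 7.6 give

$$\operatorname{Var}U^\circ\le\ell^{-1/8}+k^{-r_0}\le2\ell^{-1/8}.$$

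On the other hand,

$$\operatorname{Var}U^{(w)}\ge c\,\varphi(w)^2/k\ge c\,\ell^{-1/10}/\log\ell.$$

The fluctuations of $U^\circ$ are therefore negligible. But $U^{(w)}\ge0$, and since $k\le Cw^2$,

$$\mathbb EU^{(w)}\le C\varphi(w)/w\le C\sqrt{\operatorname{Var}U^{(w)}}.$$

So the standardized $U_n$ exceeds a fixed negative constant with probability tending to 1, and it has no normal limit. ∎

*Proof of Theorem 5.1.* By Lemma 7.1, we may assume that $T$ takes values in $[0,1]$ and has variance at least $v_0$. We have

$$R_s=\sum_\pm\sum_{i=1}^sP(1-D_\pm)^{i-1}\ge(1-1/e)\sum_\pm P\min\{s,1/D_\pm\}.$$

Hence $\|b_N^\pm\|^2\le2R_s/N$ for $N\le s$.

Let $x_-$ and $x_+$ be the vectors of marginal quantiles at levels $1/(4d)$ and $1-1/(4d)$. By a union bound, $D_+(x_-)$ and $D_-(x_+)$ are at least $3/4$. By association, $D_-(x_-)$ and $D_+(x_+)$ are at least $c_d=(4d)^{-d}$. Define

$$\chi(x)=1\{x\ge x_+\}-1\{x\le x_-\}.$$

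An increasing set $S$ with $P(S)\le1/2$ cannot meet $\{x\le x_-\}$, since it would then contain $\{x\ge x_-\}$. Using association for the other term in $\chi$, we get $\operatorname{Cov}(1_S,\chi)\ge c_dP(S)$. The same argument applied to the complement shows that, for every increasing set $S$,

$$\operatorname{Cov}(1_S,\chi)\ge c_d\min\{P(S),1-P(S)\}.$$

Let $f$ be bounded and nondecreasing, with mean 0 and median $m$. Integrating the last inequality over the level sets of $f$ gives

$$Pf_+=Pf_-\le P|f-m|\le\operatorname{Cov}(f,\chi)/c_d.$$

Now take $f=g_t$ and $N=s-t$. The functions $f_+$, $-f_-$, $b_N^+$ and $-b_N^-$ are all nondecreasing. By Lemma 7.2 and association,

$$Pf_+^2\le P[f_+b_N^+]\le\operatorname{Cov}(f,b_N^+)+Pf_+\cdot Pb_N^+,$$

and similarly $Pf_-^2\le\operatorname{Cov}(f,-b_N^-)+Pf_-\cdot Pb_N^-$. Adding these, we obtain

$$\|g_t\|^2\le\operatorname{Cov}(g_t,\psi_N),\qquad\psi_N=b_N^+-b_N^-+c_d^{-1}(Pb_N^++Pb_N^-)\,\chi.$$

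The right side is linear in $g_t$, and $\|\psi_N\|\le C\sqrt{R_s/N}$. Taking expectations and summing over $t$,

$$\operatorname{Var}T\le C\|g\|\sum_{N=1}^s\sqrt{R_s/N}\le C\sqrt{WR_s}.$$

This is the stated lower bound. The limit theorem follows as in the proof of Theorem 3.3, with $R_s$ in place of $\Lambda_s$. ∎

### 7.3 The Extremal Kernel

It remains to construct the kernels used in the converse statements. Let $P$ be uniform on $(0,1)^d$. Let $J$ be the set of integer vectors $j$ with $1\le j_i\le(\log_2s)/(2d)$ for all $i\le d$, so that $m=|J|$ is of order $\ell^d$. The orthant $O_j=\prod_i(1-2^{-j_i},1)$ has probability $p_j\in[s^{-1/2},1/2]$.

Let $Z_j$ be the number of the $s$ observations in $O_j$, centered and divided by $\sigma_j=\sqrt{sp_j(1-p_j)}$. Define $w_s$ by $\bar\Phi(w_s)=1/(2m)$, fix any $j_0\in J$, and set

$$T^\circ=1\Big\{\max_{j\in J}Z_j>w_s\Big\},\qquad T^{(w)}=1\{Z_{j_0}>w\}.$$

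Both are monotone kernels.

**Lemma 7.7.** *As $s\to\infty$, we have $3/8-o(1)\le\mathbb ET^\circ\le1/2+o(1)$ and $W(T^\circ)\le C(d)/\Lambda_s$. Uniformly over $0\le w\le w_s$, we have $\mathbb ET^{(w)}\sim\bar\Phi(w)$ and $W(T^{(w)})\sim\varphi(w)^2$. For all of these kernels, $\sup|g|=O(ms^{-1/4})$.*

*Proof.* We have $w_s^2\sim2\log m$ and $\varphi(w_s)\sim w_s/(2m)$. Also,

$$\kappa_{jj'}:=\frac{P(O_j\cap O_{j'})}{\sqrt{p_jp_{j'}}}=2^{-|j-j'|_1/2},\qquad\text{and so}\qquad\sum_{j,j'}\kappa_{jj'}\le Cm.$$

The correlation of $Z_j$ and $Z_{j'}$ is

$$\rho_{jj'}=\frac{\kappa_{jj'}-\sqrt{p_jp_{j'}}}{\sqrt{(1-p_j)(1-p_{j'})}}\ge0.$$

If $p_j\ge p_{j'}$, then $\kappa_{jj'}p_j\le\sqrt{p_jp_{j'}}$. The numerator is thus at most $\kappa_{jj'}(1-p_j)$, while the denominator is at least $1-p_j$. Hence $\rho_{jj'}\le\kappa_{jj'}\le2^{-1/2}$ for $j\ne j'$.

For a normalized sum of $s$ iid centered vectors $Y_i$ with identity covariance, in dimension one or two, the error of the normal approximation over convex sets is at most $C\,\mathbb E|Y_1|^3/\sqrt s$ (Bentkus, 2003). We may therefore treat each $Z_j$, and each pair $(Z_j,Z_{j'})$, as Gaussian up to an error of $O(s^{-1/4})=o(m^{-2})$. This gives the mean of $T^{(w)}$.

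For a standard Gaussian pair with correlation $\rho\in[0,2^{-1/2}]$, the probability that both coordinates exceed $w$ is

$$\bar\Phi(w)^2+\frac1{2\pi}\int_0^\rho\frac{e^{-w^2/(1+u)}}{\sqrt{1-u^2}}\,du\;\le\;\bar\Phi(w)^2+\rho\,e^{-0.58\,w^2}.$$

At $w=w_s$, the last terms sum over all pairs to $O(m^{1-1.16+o(1)})=o(1)$. Bonferroni's inequalities now give $1/2-1/8-o(1)\le\mathbb ET^\circ\le1/2+o(1)$.

Let $\pi_j(w)$ be the probability that the number of $X_2,\dots,X_s$ in $O_j$ is exactly one short of the count needed for $Z_j>w$. Since $w_s^3/\sigma_j\to0$, the de Moivre–Laplace local limit theorem gives $\pi_j(w)\sim\varphi(w)/\sigma_j$, uniformly over $j\in J$ and $0\le w\le w_s$. The projection of $T^{(w)}$ is $\pi_{j_0}(w)(1_{O_{j_0}}-p_{j_0})$, which proves the remaining claims about $T^{(w)}$.

Finally, let $x_0$ lie outside every $O_j$. By a union bound, the projection of $T^\circ$ satisfies

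$$0\le g(x)-g(x_0)\le\sum_j\pi_j(w_s)\,1\{x\in O_j\}.$$

This gives the bound on $\sup|g|$. It also gives

$$W(T^\circ)\le s\sum_{j,j'}\pi_j(w_s)\,\pi_{j'}(w_s)\sqrt{p_jp_{j'}}\;\kappa_{jj'}\le Cm\,\varphi(w_s)^2\le\frac{C\log m}m\le\frac C{\Lambda_s}.\qquad∎$$
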